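# A product law for the bound of Delsarte and Schrijver

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Lovász's function $\theta$ is multiplicative under the normal product of graphs. Schrijver's function $\theta'$, which extends Delsarte's linear programming bound, is not. We determine how large $\theta'(G_1\cdots G_r)$ can be when $\theta'(G_i)\le K_i$. If $r\ge2$, $K_1\ge\dots\ge K_r\ge3$ and $\ell_i=\log K_i$, the logarithm of the supremum lies within absolute constant factors of
$$\ell_1\Big(\sum_{i\ge2}\ell_i^2\Big)^{1/2}+\sum_{i\ge 2}\ell_i^2\log i .$$
If all $K_i$ equal a fixed $K>2$ and $r\to\infty$, the supremum is $r^{(\gamma+o(1))r}$, and we give $\gamma$ explicitly. The lower bounds already hold for Delsarte's bound in products of binary Hamming schemes. We deduce that $\log\theta'(G)\cdot\log\theta'(\overline G)\ge c\log n$ for every graph $G$ on $n$ points that is neither complete nor edgeless.

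KEY WORDS & PHRASES: *linear programming bound, Schrijver number, normal product, Hamming scheme, moment problem, harmonic measure.*

## 1. INTRODUCTION

This note concerns a basic difference between the bounds of Delsarte and Lovász. Lovász's bound for a product of graphs is determined by its values on the factors, and so it bounds the Shannon capacity. Delsarte's bound is sharper on each factor but has no such rule. We find the rule that takes its place.

We begin with the two bounds and with what is known about products. (Graphs are finite and simple, and logarithms are natural.)

**The two bounds** (Delsarte [6], Lovász [7], Schrijver [13], McEliece, Rodemich & Rumsey [8]). For a graph $G=(X,E)$,

(1) $$\theta(G)=\max\Big\{\sum_{x,y}b_{xy}\ \Big|\ B=(b_{xy})\text{ positive semi-definite},\ \mathrm{Tr}\,B=1,\ b_{xy}=0\text{ if }\{x,y\}\in E\Big\}.$$

The number $\theta'(G)$ is the same maximum over matrices with nonnegative entries. One has $\alpha(G)\le\theta'(G)\le\theta(G)$, where $\alpha$ is the independence number. Schrijver showed that $\theta'(G)$ equals Delsarte's linear programming bound when $E$ is a union of classes of a symmetric association scheme. He also gave a dual description [13, theorem 2 and the remark after it]. For $K>1$ it can be stated as follows:

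(2) $\theta'(G)\le K$ if and only if some positive semi-definite matrix has ones on the diagonal and entries at most $-1/(K-1)$ at all pairs of distinct non-adjacent points.

Our examples come from coding theory. For $K\ge2$, let $H(n,K)$ be the graph on $\{0,1\}^n$ in which distinct words are adjacent if their Hamming distance $d$ is less than $Kn/(2K-2)$. The matrix $(1-2d(x,y)/n)$ in (2) gives Plotkin's bound $\theta'(H(n,K))\le K$.

**Products.** In the normal (or strong) product $G\cdot H$, two distinct pairs are adjacent if they are equal or adjacent in each coordinate. Lovász proved

(3) $$\theta(G\cdot H)=\theta(G)\theta(H),\qquad \theta(G)\theta(\overline G)\ge|X| .$$

Kronecker products show that $\theta'(G\cdot H)\ge\theta'(G)\theta'(H)$, but equality can fail (cf. Cubitt et al. [4]). Sason [12] gave a graph in a Hamming scheme with $\theta'(G)=4$ and $\alpha(G\cdot G)=20$. To measure this failure, define

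(4) $$\Lambda(K_1,\dots,K_r)=\sup\{\theta'(G_1\cdots G_r)\mid\theta'(G_i)\le K_i\text{ for all }i\},$$

(5) $$\Lambda_*(K_1,\dots,K_r)=\liminf_{n\to\infty}\theta'\big(H(n,K_1)\cdots H(n,K_r)\big).$$

So $\Lambda_*\le\Lambda$. The values of $\theta'$ in (5) are Delsarte bounds in a product of Hamming schemes.

Positivity arguments for several inner products at once occur in the work of Balister et al. [1] on Ramsey numbers. The closest earlier work is that of Narang & Tang [9], who proved a quasi-polynomial upper bound for $\Lambda$. Their estimate, quoted here from memory and not used below, is $\log\Lambda=O(\log r\cdot\sum_i\log^2K_i)$. We know of no earlier lower bound that rules out a polynomial law.

**Results.** Let $r\ge2$, $K_1\ge\dots\ge K_r\ge3$ and $\ell_i=\log K_i$. We show (theorem 6) that both $\log\Lambda$ and $\log\Lambda_*$ lie within absolute constant factors of

(6) $$\Phi=\ell_1\Big(\sum_{i=2}^r\ell_i^2\Big)^{1/2}+\sum_{i=2}^r\ell_i^2\log i .$$

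For two factors this has the order $\ell_1\ell_2$. Thus the logarithms of Lovász's bound add under a product, whereas those of Delsarte's bound, in the worst case, multiply. In particular, $\theta'(G\cdot G)$ is not bounded by any polynomial in $\theta'(G)$.

For many factors with the same bound we find the exact exponent. For $R>1$ put

(7) $$\gamma(R)=\frac2{\pi^2}\int_0^{\log R}\operatorname{arcosh}\frac{\sinh\log R}{\sinh u}\,du .$$

We show (theorem 5) that, for every fixed $K>2$, both $\Lambda(K,\dots,K)$ and $\Lambda_*(K,\dots,K)$ equal $r^{(\gamma(K-1)+o(1))r}$ as the number $r$ of factors tends to infinity. The function $\gamma$ is continuous. Since $\log x\le\operatorname{arcosh}x\le\log 2x$ for $x\ge1$,

(8) $$\gamma(R)\ge\pi^{-2}\log^2R,\qquad\text{and}\qquad \gamma(R)\sim\pi^{-2}\log^2R\quad(R\to\infty).$$

The upper bounds combine polynomials in one variable, in the manner of Newman [10], Beigel, Reingold & Spielman [2], and [1], [9]. We claim no novelty for the order of the upper bound when the $\ell_i$ are comparable. The lower bounds combine dual solutions of a one-variable problem. That general plan was used by Sherstov [14] for threshold degree, where there is no sign condition on the coefficients.

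## 2. THE PRODUCT LAW

We use standard facts of plane potential theory, for which see [11]. These are the solution of the Dirichlet problem, the Riesz decomposition, and the maximum principle for subharmonic functions that are bounded above, with finitely many exceptional boundary points allowed. We also use a theorem of De Angelis [5] (see also [3]):

(9) Let $p(z)=p_0+\dots+p_dz^d$ be a real polynomial with $p_0,p_1,p_{d-1},p_d>0$, such that $|p(z)|<p(|z|)$ for all complex $z\notin[0,\infty)$. Then all coefficients of $p^m$ are positive for every sufficiently large $m$.

For $R,M>1$, an *$(R,M)$-filter* is a polynomial $g$ with nonnegative coefficients such that $g(0)>0$, $g\ge0$ on $[-1,1]$, and
$$g(t)\ge M g(-t)\qquad(1/R\le t\le1).$$
Its *cost* is $g(1)/g(0)$.

**THEOREM 1.** *Let $K_i>2$, and let $g_i$ be a $(K_i-1,M_i)$-filter, for $i=1,\dots,r$. If $\sum_iM_i^{-1}<1$, then*
$$\Lambda(K_1,\dots,K_r)\le\Big(1-\sum_iM_i^{-1}\Big)^{-1}\prod_i\frac{g_i(1)}{g_i(0)} .$$

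PROOF. Put
$$F(t_1,\dots,t_r)=\prod_jg_j(t_j)-\sum_iM_i^{-1}g_i(-t_i)\prod_{j\ne i}g_j(t_j).$$
As $\sum_i M_i^{-1}<1$, the coefficients of $F$ are nonnegative. If $t\in[-1,1]^r$ and some $t_i\le-1/(K_i-1)$, then $F(t)\le0$. Indeed, the $i$-th subtracted term is then at least the first product, and the other subtracted terms are nonnegative.

Let $\theta'(G_i)\le K_i$, and let $C_i$ be a matrix as in (2). Its entries lie in $[-1,1]$. For points $x,y$ of the product, put
$$a_{xy}=F\big(C_1(x_1,y_1),\dots,C_r(x_r,y_r)\big).$$
By Schur's product theorem, the matrix $(a_{xy}-F(0))$ is positive semi-definite. Also $a_{xy}\le0$ for distinct non-adjacent $x,y$. So each nonnegative $B$ feasible in (1) satisfies
$$F(0)\sum_{x,y} b_{xy}\le\sum_{x,y} a_{xy}b_{xy}\le F(1,\dots,1)\le\prod_ig_i(1).$$
Finally, $F(0)=(1-\sum_iM_i^{-1})\prod_ig_i(0)$. □

Lower bounds come from measures. For a finite signed measure $T$ on $[-1,1]^r$ and a vector $a$ of nonnegative integers, write
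$$T[a]=\int t_1^{a_1}\cdots t_r^{a_r}\,dT .$$
So $T[0]$ is the total mass. The unit mass at $t$ is denoted by $e_t$.

**THEOREM 2.** *Let $K_1,\dots,K_r>2$ and $\delta>0$. Let $T$ be a finite nonnegative measure, concentrated on the points of $[-1,1]^r$ with $t_i<-1/(K_i-1)$ for some $i$. If $T[a]\ge-\delta$ for all $a$, then*
$$\Lambda_*(K_1,\dots,K_r)\ge1+T[0]/\delta .$$

PROOF. On the group $X=(\mathbb Z_2^n)^r$ define
$$f(x)=\int\prod_i\Big(\frac{1+t_i}2\Big)^{n-|x_i|}\Big(\frac{1-t_i}2\Big)^{|x_i|}dT ,$$
where $|x_i|$ is the Hamming weight. Then $f\ge0$, and
$$\sum_xf(x)(-1)^{x\cdot y}=T[\,|y_1|,\dots,|y_r|\,]\ge-\delta\qquad(y\in X).$$

Let $U$ consist of $0$ and its neighbours in $H(n,K_1)\cdots H(n,K_r)$, and put $\varepsilon_n=\sum_{x\in U}f(x)$. The condition $t_i<-1/(K_i-1)$ says that $(1-t_i)/2>K_i/(2K_i-2)$. Hence $\varepsilon_n\to0$, by the law of large numbers and dominated convergence.

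Put $b(0)=\delta+\varepsilon_n$, let $b$ vanish on the rest of $U$, and let $b=f$ outside $U$. Both $b$ and its Fourier transform are nonnegative. Therefore the matrix with entries $b(x-y)/(|X|b(0))$ is feasible for $\theta'$. Its value is $(T[0]+\delta)/(\delta+\varepsilon_n)$. □

Taking $T=e_{-t}$ and $\delta=t$, with $t\downarrow1/(K-1)$, gives $\Lambda_*(K)=K$.

We next find the least possible cost of a filter, on the exponential scale.

**THEOREM 3.** *Let $R>1$.*

(i) *Let $0<\rho<1$, and let $g$ be a polynomial with nonnegative coefficients and $g(1)=1$. If $|g(-t)|\le\rho g(t)$ for $1/R\le t\le1$, then $g(0)\le\rho^{\gamma(R)}$.*

(ii) *For every $\varepsilon>0$ there are $M>1$ and an $(R,M)$-filter of cost at most $M^{\gamma(R)+\varepsilon}$.*

PROOF. *An auxiliary potential.* Let $D$ be the open unit disc, $I=[1/R,1)$ and $\Omega=D\setminus(-I)$. For a bounded continuous function $f$ on $I$, let $\mathcal Hf$ be the bounded harmonic function on $\Omega$ with boundary value $f(t)$ at $-t$, and with boundary value $0$ on the unit circle away from $-1$.

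Put $\omega=\mathcal H1$. Since $\omega<1$ on $\Omega$ and $\omega(t)\to0$ as $t\uparrow1$, we have $\beta:=\sup_I\omega<1$. So the map $f\mapsto1+(\mathcal Hf)|_I$ is a contraction in the supremum norm. Let $f$ be its fixed point, and put $V=\mathcal Hf$. Then $V$ extends to a bounded, nonnegative, continuous function on $\overline D\setminus\{-1\}$. It satisfies $V(\bar z)=V(z)$ and

(10) $$V(-t)-V(t)=1\qquad(t\in I).$$

We claim that there is a nonnegative measure $\nu$ on $I$ with

(11) $$V(z)=-\int\log|b_a(z)|\,d\nu(a),\quad\text{where } b_a(z)=\frac{z+a}{1+az},\qquad\text{and}\qquad V(0)=\gamma(R).$$

The function $w(z)=V(-z)-V(z)$ is bounded, and harmonic on $D\setminus(I\cup-I)$. It equals $\pm1$ on $\pm I$, and it vanishes on the imaginary axis and on the unit circle away from $\pm1$. Hence $|w|\le1$.

Near a point of $-I$ we have $V(z)=V(-z)-w(z)$. Here the first term is harmonic, and $-w$ takes its maximum at that point. So $V$ is superharmonic on $D$. Its greatest harmonic minorant is $0$, because of its boundary values. The Riesz decomposition now gives the first formula in (11), with $\nu=-\Delta w/2\pi$ on $I$.

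To compute $\nu$, put $\ell=\log R$ and $\zeta=(z+z^{-1})/2$. On the right half of $D$, with $I$ removed, take the branch of $y=(\zeta^2-\cosh^2\ell)^{1/2}$ with $\operatorname{Re}y>0$, and put
$$W=\frac2\pi\arctan\frac{\sinh\ell}{y}.$$
On the boundary of this region $y$ is imaginary. Its modulus is less than $\sinh\ell$ on $I$, and greater than $\sinh\ell$ on the rest of the boundary apart from $z=1$. Thus $\operatorname{Re}W$ is bounded and has the same boundary values as $w$, and so $w=\operatorname{Re}W$.

At the point $e^{-u}\in I$ we have $|y|^2=\sinh^2\ell-\sinh^2u$. The limits of $\operatorname{Im}W$ from the two sides of $I$ are therefore
$$\pm\frac2\pi\operatorname{artanh}\frac{|y|}{\sinh\ell}=\pm\frac2\pi\operatorname{arcosh}\frac{\sinh\ell}{\sinh u}.$$
By the Cauchy–Riemann equations, the size of this jump is the flux $2\pi\nu([1/R,e^{-u}])$. Hence
$$V(0)=\int\log\frac1a\,d\nu(a)=\int_0^\ell\nu([1/R,e^{-u}])\,du=\gamma(R),$$
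which proves (11).

*Proof of* (i). The function $\psi=\log|g|+V\log(1/\rho)$ is subharmonic and bounded above on $\Omega$. It is at most $0$ on the unit circle away from $-1$. By (10), $\psi(-t)\le\psi(t)$ for $t\in I$.

Let $A=\max(0,\sup_I\psi)$. The maximum principle gives $\psi\le A\omega$ on $\Omega$. So $A\le\beta A$, that is, $A=0$. Then $\psi(0)\le0$, which is (i).

*Proof of* (ii). Choose $R'>R$ with $\gamma(R')<\gamma(R)+\varepsilon$, and choose $\tau\in(R/R',1)$. Let $\nu$ now be the measure belonging to $R'$, and put $J=[\tau/R,\tau]$. The kernel $k(t,a)=\log|b_a(t)/b_a(-t)|$ is continuous, with values in $[0,\infty]$. By (10) and (11), $\int k(t,a)\,d\nu(a)=1$ on $J$.

By Dini's theorem, the integrals $\int_{a\le1-1/j}\min(k,j)\,d\nu$ tend to $1$ uniformly on $J$ as $j\to\infty$. For a large fixed $j$, approximate the restriction of $\nu$ to $a\le1-1/j$ weakly by finitely many atoms of rational mass, and clear denominators. We obtain a finite nonempty product $h$ of factors $b_a$ with $0<a<1$, and a number $\lambda>0$, such that

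(12) $$|h(-t)|<e^{-\lambda}h(t)\quad(t\in J),\qquad h(0)>e^{-(\gamma(R)+\varepsilon)\lambda},\qquad h(\tau)<1 .$$

These strict inequalities persist for any real polynomial $p$ sufficiently close to $h$ on $[-\tau,\tau]$. Suppose that $p$ also satisfies the hypotheses of (9). Then, for large $m$, the polynomial $p(\tau t)^{2m}$ is an $(R,e^{2m\lambda})$-filter of the required cost. It remains to construct such a $p$.

For a real power series $f=\sum f_jz^j$ and $z=se^{i\varphi}\notin[0,\infty)$, put

(13) $$\Gamma_f(z)=\frac{f(s)^2-|f(z)|^2}{s(1-\cos\varphi)}=\sum_{j\ne k}f_jf_k\,s^{j+k-1}\,\frac{1-\cos(j-k)\varphi}{1-\cos\varphi}.$$

The last fraction lies between $0$ and $(j-k)^2$. Fix $\tau<s_0<s_1<1$. A calculation gives
$$\Gamma_{b_a}(z)=\frac{2a(1-a^2)(1-s^2)}{|1+az|^2(1+as)^2}.$$
So $|b_a(z)|\le b_a(s)$ for $s<1$, and $\Gamma_h$ is bounded below by a positive constant for $s\le s_1$. The series (13) for $h$ converges uniformly there. Hence every Taylor polynomial $q$ of $h$ of sufficiently high order $N$ satisfies $|q(z)|<q(s)$ for $s\le s_1$.

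Now put
$$p(z)=q(z)+(z/s_0)^d(1+z),$$
with $d$ large compared to $N$. For $s\le s_1$, the triangle inequality gives $|p(z)|<p(s)$. For $s\ge s_1$, the two highest coefficients of $p$ contribute $2(s/s_0)^{2d}$ to (13). The other terms total
$$O\big(d^2s^N(s/s_0)^d+s^{2N}\big),$$
with a constant independent of $d$ and $z$. As $s_1>s_0$, a large $d$ makes both $\Gamma_p(z)$ and $p(s)$ positive for all $s\ge s_1$.

The two lowest coefficients of $p$ are $h(0)>0$ and $h'(0)>0$, and the two highest are positive as well. So (9) applies. Finally, $p$ is as close to $h$ on $[-\tau,\tau]$ as we wish, if first $N$ and then $d$ are taken large. □

Duality turns part (i) into a statement about measures. In what follows, $|\sigma|$ denotes the total variation measure of $\sigma$.

**THEOREM 4.** *Let $R>1$, $0<\rho<1$ and $\delta\ge\rho^{\gamma(R)}$. There are a probability measure $m$ on $[0,1]$, a nonnegative measure $\eta$ on $[-1,-1/R]$, and a signed measure $\sigma$ with $|\sigma|\le\eta$, such that for all integers $a\ge0$*

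(14) $$|\eta[a]|\le m[a],\qquad|\sigma[a]|\le m[a],\qquad\sigma[a]\ge\rho\,(m[a]-\delta).$$

PROOF. Consider the compact space
$$Z=\{(0,0)\}\cup\big([1/R,1]\times\{-1,1\}\big).$$
For a polynomial $g$, define $\phi_g(t,\epsilon)=\epsilon g(-t)-\rho g(t)$ on $Z$.

If $g$ has nonnegative coefficients with sum $1$, then $\max_Z\phi_g\ge-\rho\delta$. Indeed, either $\phi_g\ge0$ somewhere, or theorem 3(i) applies and $\phi_g(0,0)\ge-\rho\delta$. By the minimax theorem, for each $N$ there is a probability measure $\chi$ on $Z$ with
$$\int\phi_{t^a}\,d\chi\ge-\rho\delta\qquad(0\le a\le N).$$
By weak compactness, a single $\chi$ serves for all $a$.

Let $m$ be the image of $\chi$ under $(t,\epsilon)\mapsto t$. Let $\eta$ and $\sigma$ be the images of $|\epsilon|\chi$ and $\epsilon\chi$ under $(t,\epsilon)\mapsto-t$. These measures satisfy (14). □

We can now determine the exponent for many factors.

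**THEOREM 5.** *Fix $K>2$. Then, with $r$ arguments equal to $K$,*
$$\lim_{r\to\infty}\frac{\log\Lambda(K,\dots,K)}{r\log r}=\lim_{r\to\infty}\frac{\log\Lambda_*(K,\dots,K)}{r\log r}=\gamma(K-1).$$

PROOF. Take a filter $g$ from theorem 3(ii), with $R=K-1$. Then $g^j$ is an $(R,M^j)$-filter. For the least $j$ with $M^j\ge2r$, theorem 1 gives
$$\Lambda\le2(2rM)^{(\gamma(K-1)+\varepsilon)r}.$$
This proves the upper bound.

For the lower bound, let $1<R<K-1$, and put
$$\rho=\frac{\log r}r,\qquad\delta=\rho^{\gamma(R)},\qquad\delta'=\delta\log r,\qquad u=\lceil20/\rho\rceil .$$
Take $r$ so large that $\log r\ge2$, $u\le r$ and $\delta'\le1$. With $m,\eta,\sigma$ from theorem 4, define $\mu=3m+\eta+\delta'e_1$ and

(15) $$T=\tfrac12\mu^{\otimes r}+\tfrac12(\mu+2\eta)^{\otimes r}-(\mu-\sigma)^{\otimes r}.$$

On the negative axis, $\mu=\eta$ and $0\le\mu-\sigma\le2\mu$. So at a point with $k$ negative coordinates, the density of $T$ with respect to $\mu^{\otimes r}$ is at least
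$$\tfrac12(1+3^k)-2^k\ge0 .$$
It is exactly $0$ if $k=0$. Thus $T$ is nonnegative and is concentrated as theorem 2 requires.

We estimate its moments. By (14), all moments of $\mu$, $\mu+2\eta$ and $\mu-\sigma$ are nonnegative. For every integer $a\ge0$ we have
$$\sigma[a]\ge-\rho\delta=-\delta'/r\ge-\mu[a]/r .$$
Call $a$ *low* if $m[a]\ge\delta'$. In that case $m[a]\ge2\delta$ and $\mu[a]\le5m[a]$, so that $\sigma[a]\ge\rho\mu[a]/10$.

Suppose that a vector $a$ has at least $u$ low coordinates. Then
$$(\mu-\sigma)^{\otimes r}[a]\le(1-\rho/10)^u(1+1/r)^r\mu^{\otimes r}[a]\le\tfrac12\mu^{\otimes r}[a].$$
Hence $T[a]\ge\frac12(\mu+2\eta)^{\otimes r}[a]\ge0$. In particular, $T[0]\ge3^r/2$.

Suppose that $a$ has fewer than $u$ low coordinates. Each factor $(\mu-\sigma)[a_i]$ is at most $5m[a_i]+\delta'$. This is at most $6$, and at most $6\delta'$ if $a_i$ is not low. Hence $T[a]\ge-6^r(\delta')^{r-u}$.

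Theorem 2 now gives

(16) $$\log\Lambda_*\ge(r-u)\Big(\gamma(R)\log\frac r{\log r}-\log\log r\Big)-(r+1)\log2 .$$

Since $u=o(r)$, the result follows by letting first $r\to\infty$ and then $R\uparrow K-1$. □

If $K\ge3$ we may take $R=\sqrt K$, and then $\gamma(R)\ge\frac1{40}\log^2K$ by (8). So (16) yields an absolute constant $r_0$ such that

(17) $$\log\Lambda_*(K,\dots,K)\ge\tfrac1{80}\,r\log r\,\log^2K\qquad(K\ge3,\ r\ge r_0).$$

For the general law we must also treat few factors, and one factor much larger than the others.

**THEOREM 6.** *There are absolute constants $c,C>0$ such that, for $r\ge2$ and $K_1\ge\dots\ge K_r\ge3$, with $\Phi$ as in (6),*
$$c\,\Phi\le\log\Lambda_*(K_1,\dots,K_r)\le\log\Lambda(K_1,\dots,K_r)\le C\,\Phi .$$

PROOF. Write $L=(\sum_{i\ge2}\ell_i^2)^{1/2}$. All $\ell_i$ exceed $1$, and $L^2\le2\sum_i\ell_i^2\log i$.

*The upper bound.* Let $K\ge3$, $R=K-1$, $\ell=\log K$ and $\lambda\ge1$. We need two explicit filters.

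The first is
$$\prod_{j=0}^{\lceil\ell\rceil}(1+e^jt)^{2\lceil\lambda\rceil}.$$
For $1/R\le t\le1$, one of the numbers $e^jt$ lies in $[e^{-1/2},e^{1/2}]$, and for it $|1-e^jt|/(1+e^jt)<e^{-1}$. So this is an $(R,e^\lambda)$-filter. The logarithm of its cost is at most $2\lceil\lambda\rceil(\ell+2)^2\le36\lambda\ell^2$.

For the second, let $n=\lceil\ell/(2\lambda)\rceil$ and $x=Rt$, and put
$$g(t)=\sum_{k=0}^{2n}c_kx^k,\qquad c_k=\begin{cases}e^{-\lambda k^2/2}&(k\text{ even}),\\ e^{-\lambda(k^2+1)/2}&(k\text{ odd}).\end{cases}$$
For odd $k$ we have $c_k^2=c_{k-1}c_{k+1}$. So $g\ge0$ on the real line, by the inequality of the arithmetic and geometric means.

Let $1\le x\le R$, so that $x\le e^{2n\lambda}$, and let $k$ be even. Either $k<2n$ and $x\ge e^{\lambda k}$, or $k>0$ and $x\le e^{\lambda k}$. Accordingly, the term of index $k+1$ or the term of index $k-1$ is at least $e^{-\lambda}c_kx^k$. Each odd term is used at most twice in this way. Therefore
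$$g(t)-g(-t)\ge e^{-\lambda}\sum_{k\text{ even}}c_kx^k\ge e^{-\lambda}g(-t).$$
So $g$ is an $(R,1+e^{-\lambda})$-filter. Its cost is at most $\sum_ke^{k\ell-\lambda k^2/2}\le4e^{\ell^2/(2\lambda)}$.

Put $\kappa=1+\ell_1/L$. Use the second filter for $i=1$, with $M_1=1+e^{-\kappa}$. Use the first for $i\ge2$, with $M_i=4i^2e^\kappa$. Then $1-\sum_iM_i^{-1}\ge e^{-\kappa}/4$, and theorem 1 gives
$$\log\Lambda\le\log16+\kappa+\frac{\ell_1^2}{2\kappa}+36\sum_{i\ge2}\ell_i^2\big(\kappa+\log(4i^2)\big)=O(\Phi).$$

*The lower bound when one factor dominates.* The function $\Lambda_*$ is at least $1$ and is nondecreasing in each argument. It is also supermultiplicative when its arguments are split into groups. We first prove

(18) $$\log\Lambda_*\ge\ell_1L/38400\qquad\text{if }L\le\ell_1 .$$

If $L<1200$, this follows from $\Lambda_*\ge\Lambda_*(K_1)=K_1$. So let $L\ge1200$, and put $\lambda=200\ell_1/L$ and $\rho=e^{-\lambda}$.

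For each $i\ge2$, apply theorem 4 with $R=\sqrt{K_i}$ and $\delta_i=e^{-\lambda\ell_i^2/40}$, as (8) permits. Call the resulting measures $m_i,\eta_i,\sigma_i$. Put $\mu_i=m_i+3\delta_ie_1$ and $w_i=\ell_i^2/L^2$. On the coordinates $2,\dots,r$, keeping each factor in its own coordinate, define
$$P=\bigotimes_{j\ge2}\mu_j,\qquad Q=\sum_{i\ge2}w_i\,\eta_i\otimes\bigotimes_{j\ne1,i}\mu_j,\qquad S=\sum_{i\ge2}w_i\,\sigma_i\otimes\bigotimes_{j\ne1,i}\mu_j .$$
Then $|S|\le Q$, and $|Q[a]|,|S[a]|\le P[a]\le P[0]$ for all $a$.

By (14), $\sigma_i[a_i]\ge\rho(\mu_i[a_i]-4\delta_i)$. This is always at least $-\rho\mu_i[a_i]/3$. It is at least $2\rho\mu_i[a_i]/3$ if $\mu_i[a_i]\ge12\delta_i$. Call $a$ *good* if the indices with this last property have total weight $\sum w_i\ge\frac12$. Since $12\delta_i\le e^{-\lambda\ell_i^2/80}$, we obtain

(19) $$S[a]\ge\tfrac16\rho P[a]\ \text{ if }a\text{ is good},\qquad P[a]\le e^{-\lambda L^2/160}P[0]\ \text{ otherwise}.$$

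For the first coordinate, let $v=3\lambda$ and $n=\lfloor\ell_1/(2v)\rfloor=\lfloor L/1200\rfloor$. For $k=0,\dots,n$, place the mass $e^{-vk^2/2}$ at the point $e^{-v(n-k)}$. These points lie in $[K_1^{-1/2},1]$. Let $E_0$ and $E_1$ be the parts of this measure with $k$ even and $k$ odd, respectively. The $k$-th atom contributes
$$e^{vb^2/2-vnb}\,e^{-v(k-b)^2/2}$$
to the $b$-th moment. Also $\sum_{j\ne0}e^{-vj^2/2}\le3e^{-v/2}\le\rho/6$. So, for $0\le b\le n$,

(20) $$E_1[b]\le\tfrac16\rho E_0[b]\quad(b\text{ even}),\qquad E_0[b]\le\tfrac16\rho E_1[b]\quad(b\text{ odd}).$$

Moreover, $E_0[b]+E_1[b]$ is at most $2$ for all $b$, and at most $2e^{-vn^2/2}$ for $b\ge n$.

Write $E^-$ for the reflection of a measure $E$ in the origin, and define

(21) $$T=E_0^-\otimes P+\tfrac12E_1\otimes(Q+S)+\tfrac12E_1^-\otimes(Q-S).$$

This measure is nonnegative, and $T[0]\ge P[0]$. It is concentrated on points with some $t_i\le-K_i^{-1/2}<-1/(K_i-1)$. Its moments are
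$$T[b,a]=\begin{cases}\phantom{-}E_0[b]P[a]+E_1[b]Q[a]&(b\text{ even}),\\-E_0[b]P[a]+E_1[b]S[a]&(b\text{ odd}).\end{cases}$$
By (19) and (20), these are nonnegative if $b\le n$ and $a$ is good. In all other cases,
$$T[b,a]\ge-2P[0]\max\big(e^{-vn^2/2},\,e^{-\lambda L^2/160}\big).$$

Since $n\ge L/2400$, both $vn^2/2$ and $\lambda L^2/160$ are at least $\ell_1L/19200$, which is at least $75$. So theorem 2 gives (18).

*The lower bound in general.* Applying (18) to $K_1,K_2$ alone shows that $\ell_2^2=O(\log\Lambda_*)$.

Fix $j_0\ge2$ with $2^{j_0-1}\ge r_0$. For each $j\ge j_0$ with $2^j\le r$, apply (17) to the group of indices $2^{j-1}<i\le2^j$, with $K=K_{2^j}$. This group contributes to $\log\Lambda_*$ at least an absolute constant times
$$\sum_{2^j\le i<2^{j+1},\ i\le r}\ell_i^2\log i .$$
The terms with $i<2^{j_0}$ total $O(\ell_2^2)$. Hence $\sum_i\ell_i^2\log i=O(\log\Lambda_*)$.

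The remaining term $\ell_1L$ of $\Phi$ is covered by (18) if $L\le\ell_1$. Otherwise it is at most $L^2\le2\sum_i\ell_i^2\log i$. □

The counterparts of (3) for $\theta'$ follow at once.

**THEOREM 7.** *There is an absolute constant $C$ with the following properties.*

(i) *If neither $G$ nor $H$ is complete, then*
$$\log\theta'(G\cdot H)\le C\log\theta'(G)\cdot\log\theta'(H).$$

(ii) *If $G$ has $n$ points and is neither complete nor edgeless, then*
$$\log\theta'(G)\cdot\log\theta'(\overline G)\ge C^{-1}\log n .$$

PROOF. A graph that is not complete has $\theta'\ge2$. So (i) is theorem 6 for $r=2$, applied to $\max(\theta'(G),3)$ and $\max(\theta'(H),3)$. The diagonal of $G\cdot\overline G$ is an independent set of $n$ points, so (ii) follows from (i). □

By theorem 6, the graphs $H(n,K)$ show that (i) is best possible apart from the value of $C$.

Split the nontrivial classes of a symmetric association scheme on $X$ into two nonempty sets. Delsarte [6] showed that the two corresponding linear programming bounds have product at most $|X|$, and Schrijver [13] showed that the two values of $\theta$ have product exactly $|X|$. Part (ii) limits how small the two linear programming bounds can be together.

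Our lower bounds concern $\theta'$ of a product, and they do not produce large independent sets in it. We have therefore not decided whether theorem 7(ii) is sharp, or whether the Shannon capacity is bounded by a function of $\theta'$. Theorem 5 does show that no such function can be obtained by applying $\theta'$ to the powers of the graph.
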